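# A Fractional Power of the Time Step in the Error of the Andersen Thermostat

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether averages computed with the Andersen thermostat can be expanded in powers of the time step $h$. The setting is one particle on a circle, in an analytic double-well potential whose barriers have different heights. Let $\nu$ be the collision frequency, and let $\lambda$ and $\lambda'$ be the instability rates at the lower and the higher barrier. Assume that $2\nu/\lambda\notin\mathbb Z$ and $\nu/\lambda<\nu/\lambda'+1/2$. We prove that the stationary velocity Verlet average of a smooth function of the position is a polynomial in $h$ plus $(C+o(1))h^{5+2\nu/\lambda}$, and we compute $C$. For the observable that measures the configurational temperature, $C>0$ apart from exceptional frequencies and temperatures. Under the same conditions, the diffusion constant of the discrete-time process with exact Hamiltonian flow contains the power $h^{3+2\nu/\lambda}$. Both powers come from cusps in the solution of a Poisson equation, located where the potential climbs back to the height of the lower barrier.

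## 1 Introduction

### 1.1 Velocity Verlet Andersen Process

The Andersen thermostat [1] samples the canonical ensemble by following Hamilton's equations and redrawing velocities at random times. We consider one particle of unit mass on $\mathbb T=\mathbb R/\mathbb Z$, and write

$$x=(q,v),\qquad H=\tfrac12v^2+\Phi(q),\qquad L=v\,\partial_q-\Phi'\,\partial_v .$$

The Maxwellian density is $g(v)=(\beta/2\pi)^{1/2}e^{-\beta v^2/2}$, and $\Pi F=\int Fg\,dv$. The Gibbs measure is $\mu=Z^{-1}e^{-\beta\Phi}g\,dq\,dv$, with $Z=\int e^{-\beta\Phi}dq$.

**DEFINITION 1.1** (Velocity Verlet Andersen Process). One step consists of the map $\mathcal T$ given by

$$q^h=q+hv-\tfrac12h^2\Phi'(q),\qquad v^h=v-\tfrac12h\big(\Phi'(q)+\Phi'(q^h)\big),$$

followed, with probability $\nu h$, by a collision that redraws the velocity from $g$. The transition operator is denoted by $Q$.

E and Li [7, Theorem 4.3] proved that for small $h$ this process has a unique invariant probability measure $\mu^h$, and that

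$$|Q^n\phi-\mu^h(\phi)|\le Ce^{-cnh}\sup|\phi|. \tag{1.1}$$

The constants are independent of $h$ and locally uniform in $\nu$. (The $h^2$ term of $q^h$ is missing from the display in [7, Section 4.1], but it is used in the proofs there.) They also showed that $\|\mu^h-\mu\|_{TV}=O(h^2|\log h|)$.

For diffusions, an estimate of this kind is the beginning of a power series [6, 12, 18], and that series justifies Richardson extrapolation. Does $\mu^h(\phi)$ have such a series when $\Phi$ and $\phi$ are analytic? If it does not, what is the first term that is not an integer power of $h$?

### 1.2 Double-Well Potentials

**Throughout the paper, $\Phi$ is real analytic and has exactly four critical points, all nondegenerate, and its two maxima have different heights.**

We place the lower maximum at $q=0$, with $\Phi(0)=0$ and $\Phi''(0)=-\lambda^2$. At the higher maximum, $\Phi''=-\lambda'^2$. Put

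$$\alpha=\nu/\lambda .$$

**DEFINITION 1.2.** The frequency $\nu>0$ is *admissible* if $2\alpha\notin\mathbb Z$ and $\nu/\lambda<\nu/\lambda'+\frac12$.

Every $\nu<\lambda/2$ is admissible. If $\lambda'\le\lambda$, only the multiples of $\lambda/2$ are excluded.

The set $\{\Phi\le0\}$ is an interval $[q_-,q_+]$, and the level $\{H=0\}$ is a figure eight above it. Let $y_\pm(t)$ be the motion that is at rest at $q_\pm$ at time zero. Then $|y_\pm(t)|\sim c_\pm e^{-\lambda|t|}$ as $|t|\to\infty$, for some $c_\pm>0$.

**DEFINITION 1.3.** Let $\alpha\notin\mathbb Z$, and let $f$ have Hölder regularity greater than $\alpha$. As $\tau\to\infty$, the quantity

$$c_\pm^{-\alpha}\int_{-\tau}^\infty e^{-\nu t}f(y_\pm(t))\,dt$$

is a linear combination of the functions $e^{(\nu-j\lambda)\tau}$ with integers $0\le j<\alpha$, plus a constant, plus $o(1)$. We call the constant $X_\pm(f)$, and set

$$\mathcal B(f_1,f_2)=\sum_\pm\Big(X_\pm(f_1)X_\pm(f_2)-\cos(\pi\alpha)\,X_\pm(f_1)X_\mp(f_2)\Big).$$

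For $\alpha<1$ we simply have $X_\pm(f)=c_\pm^{-\alpha}\int_{\mathbb R}e^{-\nu t}\big(f(y_\pm(t))-f(0)\big)dt$. Note that $\mathcal B(f,f)>0$ unless $X_+(f)=X_-(f)=0$.

In continuous time, the positions at successive collisions form a Markov chain with transition operator

$$Kf=\Pi\,\nu(\nu-L)^{-1}f=\Pi\,\nu^2(\nu^2-L^2)^{-1}f,\qquad f=f(q).$$

The second equality follows from time reversal, and it shows that $K$ is self-adjoint. We write $u_\phi$ for the mean-zero solution of the Poisson equation

$$u_\phi-Ku_\phi=\phi-\mu(\phi).$$

The observable

$$\phi_*=\beta\Phi'^2-\Phi''$$

plays a special role, and we abbreviate $u_*=u_{\phi_*}$. The identity $\mu(\phi_*)=0$ says that the configurational temperature $\mu(\Phi'^2)/\mu(\Phi'')$ equals $1/\beta$.

Finally, with $\zeta$ denoting the Riemann zeta function, define the positive constant

$$\Theta=\frac{\beta\nu^2\,\Gamma(1+\alpha)^2\,\zeta(3+2\alpha)}{(2\pi)^{3+2\alpha}\,Z}\int|v|^{2+2\alpha}g\,dv\ \sum_\pm\frac{|\Phi'(q_\pm)|^{1+2\alpha}}{(2\lambda^2c_\pm)^{2\alpha}}. \tag{1.2}$$

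### 1.3 Outline of the Paper

Our main result, Theorem 5.1, states that for admissible $\nu$ and smooth $\phi=\phi(q)$,

$$\mu^h(\phi)=(\text{a polynomial in }h)+\Big(\frac{\nu}{12}\,\Theta\,\mathcal B(u_*,u_\phi)+o(1)\Big)h^{5+2\alpha}.$$

For $\phi=\phi_*$ the coefficient is positive, provided that $\nu$ avoids a discrete set and $\beta$ then avoids a discrete set.

The mechanism has two parts. First, an orbit of small energy $E$ crosses the lower saddle without a collision with probability of order $|E|^\alpha$. We show in Section 2 that averaging over the velocity turns this singularity into cusps $|q-q_\pm|^{\alpha+1/2}$ of $u_\phi$. Section 3 shows that the leading error in the density has such cusps too.

Second, collisions occur only at multiples of $h$. Section 4 computes the quadrature error that this causes in the time correlation of two cusps.

Section 5 combines the two parts. It also rules out a full power series for almost every $\nu>0$, admissible or not, when $\beta$ avoids a discrete set. Section 6 treats the diffusion constant, and Section 7 compares the results with earlier work.

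### 1.4 Notation and Elementary Facts

Unless stated otherwise, $\nu$ is admissible. Fix $\sigma\notin\mathbb Z$ with

$$\max(0,\alpha-\tfrac12)<\sigma<\min(\alpha,\nu/\lambda').$$

Then fix $0<\delta<\min(\alpha,\frac14,\sigma-\alpha+\frac12)$ such that $[\alpha,\alpha+2\delta]$ contains no integer. Put

$$\theta=\alpha+2\delta,\qquad s=\theta+\tfrac12,\qquad\gamma=\alpha+\tfrac12 .$$

Our estimates are uniform when $\nu$ varies slightly and $\sigma,\theta,s$ stay fixed. We write $\|\cdot\|_p$ for the norm of the Sobolev space $H^p$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$. Adjoints refer to this inner product. A *discrete* set is one with no accumulation point in $(0,\infty)$. We use $E_\pm=\max(\pm E,0)$.

**DEFINITION 1.4.** A function $G(E)$, defined for small $E$ of one or both signs, belongs to $\mathcal O(p)$ if the $H^s$ norm of $z\mapsto G(rz)$ on $1\le|z|\le2$ is $O(r^p)$ as $r\to0$.

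Since $H^s$ is an algebra, $\mathcal O(p)\,\mathcal O(p')\subset\mathcal O(p+p')$. A dyadic partition gives $\mathcal O(p)\subset H^{p'}$ for $0\le p'<\min(s,p+\frac12)$.

**LEMMA 1.5.** *Let $0<p\le\theta$ with $p\notin\mathbb Z$, and let $T_pG$ be the Taylor polynomial of $G$ at $0$ of degree $\lfloor p\rfloor$.*

*(a) On a fixed bounded interval, $\|(G-T_pG)(r\,\cdot)\|_s\lesssim r^p\|G\|_s$ for $r\le1$.*

*(b) Let $p<\theta$, let $r_k$ decrease geometrically, and let $G_k$ be bounded in $H^s$ with supports in a fixed interval. Then $\sum_kr_k^pG_k(E/r_k)$ is a polynomial plus an element of $\mathcal O(p)$.*

PROOF: (a) Split $G$ at the frequency $1/r$. After rescaling, the high-frequency part has $H^s$ norm $O(r^\theta)$, and by Sobolev embedding so does its Taylor polynomial. The $j$th derivative of the rescaled low-frequency part is $O(r^{\min(j,\theta)})$. This is $O(r^p)$ for $j>p$.

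(b) Subtract the convergent series $\sum_kr_k^p(T_pG_k)(E/r_k)$ and consider $|E|\asymp r$. By (a) with a slightly larger exponent $p'$, the terms with $r_k\gtrsim r$ are $O(r_k^p(r/r_k)^{p'})$. In the other terms only the Taylor polynomial remains, and it is $O(r_k^p(r/r_k)^{\lfloor p\rfloor})$. Both sums are $O(r^p)$. □

A family of operators $T(h)$, $0\le h\le h_0$, is *tame* on an interval $I$ if, whenever $p'\le p$ in $I$, it is of class $C^{p-p'}$ in $h$ as a map from $H^p$ to $H^{p'}$. In this definition $C^0$ means bounded, and $C^k$ means $C^{k-1,1}$ for integers $k\ge1$. Trading derivatives in space for derivatives in a parameter is a standard device; compare [9].

**LEMMA 1.6.** *Products of tame families are tame. The inverse of a tame family is tame if it is uniformly bounded on each $H^p$, $p\in I$.*

PROOF: In Leibniz's formula, estimate each derivative or Hölder increment between two spaces whose indices differ by its order. The orders add up to $p-p'$, so all intermediate indices lie in $[p',p]$. For the inverse, use $T(h)^{-1}-T(h')^{-1}=T(h)^{-1}(T(h')-T(h))T(h')^{-1}$ and induction on the number of derivatives. □

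## 2 Regularity of Solutions of the Poisson Equation

### 2.1 Orbits near the Separatrix

Let $f=f(q)$ satisfy $\|f\|_s\le1$. Put $w=\nu(\nu-L)^{-1}f$, so that $Kf=\Pi w$. Call a family of functions of $(q,v)$ *regular* if, on bounded sets, it is the sum of a family of functions of $q$ bounded in $H^s$ and a family bounded in $C^\infty$.

We first remove Taylor terms at the equilibria $x_c=(c,0)$. At a saddle with rate $\lambda_c$, the linearization of $L$ acts on polynomials of degree at most $k$ with eigenvalues $j\lambda_c$, $|j|\le k$. At a minimum its eigenvalues are imaginary. We can therefore solve $(\nu-L)w_0=\nu f$ through degree $\lfloor\sigma\rfloor$ at every equilibrium, and through degree $\lfloor\theta\rfloor$ at the origin. Take $w_0$ with fixed compact support and bounded in $C^\infty$, and set

$$W=w-w_0,\qquad F=f-w_0+\nu^{-1}Lw_0 .$$

Then $W=\nu(\nu-L)^{-1}F$. By Lemma 1.5(a),

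$$r^{-\sigma}F(x_c+rx)\quad\text{and}\quad r^{-\theta}F(rx)\qquad(0<r\le1)\quad\text{are regular}. \tag{2.1}$$

Along an orbit, $e^{-\nu t}(f-F)$ is the derivative of $-\nu^{-1}e^{-\nu t}w_0$, which contributes no constant in Definition 1.3. Thus

$$X_\pm(f)=c_\pm^{-\alpha}\int_{\mathbb R}e^{-\nu t}F(y_\pm,\dot y_\pm)\,dt. \tag{2.2}$$

On each interval of monotonicity of $\Phi$, define $V$ by $W(q,0)=V(\Phi(q))$.

**LEMMA 2.1.** *The following hold, with bounds independent of $f$.*

*(a) Away from $q_\pm$ and the critical points, $V$ is locally in $H^s$.*

*(b) Near a critical point $c$, we have $|W(x)|\lesssim|x-x_c|^\sigma$ and $V(\Phi(c)+\cdot)\in\mathcal O(\sigma/2)$.*

*(c) Near $q_\ell$, where $\ell\in\{+,-\}$,*

$$V(E)=\nu(2\lambda^2c_\ell)^{-\alpha}\big(X_\ell(f)E_-^\alpha+X_{-\ell}(f)E_+^\alpha\big)+\text{a polynomial}+\mathcal O(\alpha+\delta).$$

PROOF: We use Moser's normal form [14]. Near a saddle there are analytic coordinates $(x_1,x_2)$, with $q-c=x_1+x_2$ and $v=\lambda_c(x_2-x_1)$ to first order, in which

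$$\dot x_1=-\Lambda(E)x_1,\qquad\dot x_2=\Lambda(E)x_2,\qquad\Lambda(0)=\lambda_c. \tag{2.3}$$

Here $E=H-\Phi(c)=-2\lambda_c^2x_1x_2+\cdots$ is an analytic function of $x_1x_2$.

Consider an arc of bounded duration at distance $\asymp r$ from an equilibrium. After magnification by $1/r$, time and $z=E/r^2$ are uniformly smooth coordinates near the arc. Integration over time preserves $H^s$ regularity in $z$. So (2.1) gives the following *arc estimate*: the integral of $F$ over the arc, against a uniformly smooth weight, has $H^s_z$ norm $O(r^\sigma)$. At the origin the bound is $O(r^\theta)$.

(a) These turning points lie on regular periodic orbits. If $T$ is the period, then

$$V=\frac{\nu}{1-e^{-\nu T}}\int_0^Te^{-\nu t}F\,dt. \tag{2.4}$$

Apply the arc estimate with $r\asymp1$.

(b) The bound on $W$ follows from (2.1), (2.3) and $\sigma\lambda_c<\nu$. Near a minimum it is immediate.

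Now take a turning point at distance $r$ from a saddle, and cut the period in (2.4) into arcs. For each dyadic $r'\gtrsim r$, boundedly many arcs lie at distance $\asymp r'$. By (2.3), they are reached after a time at least $\lambda_c^{-1}\log(r'/r)-C$, and these times have bounded derivatives with respect to $E/r^2$. Magnifying the variable increases local $H^s$ norms by at most a bounded factor, since $s>\frac12$. Hence the norm of $V$ in the variable $E/r^2$ is at most

$$C\sum_{r'}(r/r')^{\nu/\lambda_c}\,r'^{\,\sigma}\lesssim r^\sigma .$$

Near a minimum, only $r'\asymp r$ occurs.

(c) Let $\mathbf y_\ell(t,E)$ be the orbit of small energy $E$ that starts at rest near $q_\ell$. After one passage by the saddle it comes to rest near $q_{\ell'}$, at a time that we now call $T$. Here $\ell'=\ell$ for $E<0$ and $\ell'=-\ell$ for $E>0$. Near the saddle,

$$x_1=a_1(E)e^{-\Lambda t},\qquad x_2=E\,a_2(E)e^{\Lambda t}, \tag{2.5}$$

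where $a_1,a_2$ are analytic and nonzero, and $|a_1(0)|=c_\ell$. Compare (2.5) with the corresponding formula for $\mathbf y_{\ell'}(t-T,E)$. This gives $e^{-\Lambda T}=|E|/a(E)$, where $a$ is analytic on each side of zero and $a(0)=2\lambda^2c_\ell c_{\ell'}$. Therefore

$$e^{-\nu T}=(2\lambda^2c_\ell c_{\ell'})^{-\alpha}|E|^\alpha+\mathcal O(\alpha+\tfrac12). \tag{2.6}$$

Choose a smooth $\eta$ with $\eta(t)+\eta(-t)=1$ and $\eta(t)=0$ for $t\ge1$. Define

$$I_\ell^\pm(E)=\nu\int_0^\infty\eta(t-T/2)\,e^{\pm\nu t}F(\mathbf y_\ell(\mp t,E))\,dt .$$

Then $V_\ell=I_\ell^-+e^{-\nu T}(I_{\ell'}^++V_{\ell'})$. Using this identity twice, we obtain

$$(1-e^{-2\nu T})V_\ell=I_\ell^-+e^{-\nu T}(I_{\ell'}^++I_{\ell'}^-)+e^{-2\nu T}I_\ell^+. \tag{2.7}$$

Cut $I^\pm_\ell$ into the intervals $k\le t\le k+1$, and put $r_k=e^{-2\lambda k}$ and $z=E/r_k$. The cutoff is uniformly smooth in $(t,z)$. It equals one for small $|z|$ and vanishes for large $|z|$. By (2.5), the arc estimate applies at distance $r_k^{1/2}$, and it gives

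$$I_\ell^\pm(E)=\sum_kr_k^{(\theta\mp\alpha)/2}G_k^\pm(E/r_k),$$

with $G_k^\pm$ as in Lemma 1.5(b). Thus $I_\ell^-$ is a polynomial plus $\mathcal O(\alpha+\delta)$, and $I^+_\ell=I^+_\ell(0)+\mathcal O(\delta)$. By (2.2), $I_\ell^+(0)+I_\ell^-(0)=\nu c_\ell^\alpha X_\ell(f)$. Substituting these facts and (2.6) into (2.7) proves (c). □

### 2.2 Averaging over the Velocity

A *cusp* is a sum over $\ell\in\{+,-\}$ of functions

$$a_\ell(q-q_\ell)_+^\gamma+a'_\ell(q-q_\ell)_-^\gamma,$$

each multiplied by a fixed cutoff near $q_\ell$ on whose support $\Phi'\ne0$. For a cusp $S$, the Fourier transform of $a_\ell y_+^\gamma+a_\ell'y_-^\gamma$ has the form $d_\ell(S)\,\xi^{-1-\gamma}$ for $\xi>0$. Since $\gamma\notin\mathbb Z$, the map $(a_\ell,a_\ell')\mapsto d_\ell$ is an isomorphism from $\mathbb R^2$ to $\mathbb C$.

**LEMMA 2.2.** *For $f\in H^s$ there is a cusp $Sf$ such that $\|Kf-Sf\|_{1+\alpha+\delta/2}\lesssim\|f\|_s$. Moreover,*

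$$\operatorname{Re}\,\overline{d_\ell(Sf_1)}\,d_\ell(Sf_2)=\beta\nu^2\Gamma(1+\alpha)^2\,\frac{|\Phi'(q_\ell)|^{1+2\alpha}}{(2\lambda^2c_\ell)^{2\alpha}}\,\mathcal B(f_1,f_2). \tag{2.8}$$

*The operator $K$ on $H^s/\mathbb R$ is analytic in $\beta>0$, and its norm tends to zero as $\beta\to0$.*

PROOF: Since $\Pi w_0$ is smooth, it suffices to study $\Pi W$. We use a partition of unity with four kinds of pieces.

*Pieces on which $v\neq0$.* In the coordinates $(q,H)$ we have $v\,\partial_qW=\nu(W-F)$ and $dv=dH/|v|$. For each energy, $W$ is bounded in $H^{s+1}_q$, so the average lies in $H^{s+1}$. This argument includes one unbounded piece, which covers all large $|v|$.

*Pieces near a point $(q,0)$ with $\Phi'(q)\ne0$.* In the coordinates $(E,v)$, with $E=H$, the equation reads $-\Phi'\partial_vW=\nu(W-F)$. Solve it starting from $v=0$. The localized part of $gW$ is then

$$a(E,v)V(E)+W_1(E,v),$$

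where $a\in C_c^\infty$, and $W_1$ and $\partial_vW_1$ are bounded in $H^s_E$.

For any compactly supported $G(E,v)$, the Fourier transform of $\int G\,dv$ in the variable $y=\Phi(q)$ is

$$\int\widehat G(\xi,v)\,e^{i\xi v^2/2}\,dv=O\Big((1+|\xi|)^{-1/2}\int|\partial_v\widehat G(\xi,v)|\,dv\Big), \tag{2.9}$$

by van der Corput's lemma. This is the half derivative of the velocity averaging lemma [8]. Thus $W_1$ contributes a function in $H^{s+1/2}$, and any part of $V$ in $H^p$ contributes a function in $H^{p+1/2}$.

*Pieces near equilibria.* Use annuli of dyadic radii $r$. After magnification, each annulus is covered by boundedly many pieces of the two preceding kinds, with uniformly smooth coefficients. By (2.1) and Lemma 2.1(b), it contributes $r^{1+\sigma}G_r((q-c)/r)$, where $G_r$ has fixed support and is bounded in $H^{s+1/2}$. For $p=1+\alpha+\delta/2$, the $H^p$ norm of this contribution is $O(r^{\sigma+3/2-p})$. The exponent is positive, so the sum converges.

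*Pieces equal to one near $(q_\ell,0)$.* The analysis of the second kind applies, with $a(0,0)=g(0)$. By Lemma 2.1(c), only the terms $E_\pm^\alpha$ remain. Apply stationary phase in (2.9). As $\xi\to+\infty$, the term $E_\pm^\alpha$ produces

$$\sqrt\beta\,\Gamma(1+\alpha)\,e^{i\pi/4\mp i\pi(1+\alpha)/2}\,\xi^{-1-\gamma}+O(\xi^{-2-\gamma}).$$

Passing from $y$ to $q-q_\ell$ multiplies the coefficient by $|\Phi'(q_\ell)|^\gamma$, and conjugates it if $\Phi'(q_\ell)<0$. The errors lie in $H^p$ for every $p<2+\alpha$. Since $\cos\pi(1+\alpha)=-\cos\pi\alpha$, we obtain (2.8).

Only $g$ depends on $\beta$, and the bounds are locally uniform in $\operatorname{Re}\beta>0$. This proves analyticity. As $\beta\to0$, the bounded pieces and $\Pi w_0$ contribute $O(\sqrt\beta)$. The $q$-derivative of the unbounded piece has $H^s$ norm at most $C\int_{|v|\ge1}(|v|^{-1}+\beta)g\,dv$, which also tends to zero. □

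**THEOREM 2.3.** *Let $\nu$ be admissible. Then $1-K$ is invertible on $H^p/\mathbb R$ for $|p|\le s$. For smooth $\phi$, the function $u_\phi$ is the sum of the cusp $S_\phi:=Su_\phi$ and a function in $H^{1+\alpha+\delta/2}$, with bounds locally uniform in $\nu$. The map $\nu\mapsto u_\phi\in H^s$ is smooth.*

PROOF: Choose $s<p<1+\alpha$. By Lemma 2.2, $K$ maps $H^s$ into $H^p$, so it is compact on $H^s$. If $Kf=f$, the spectral theorem gives $Lf=0$, and so $f$ is constant. The Fredholm alternative gives invertibility on $H^s/\mathbb R$. Duality and interpolation give the other indices.

The decomposition follows from $u_\phi=\phi-\mu(\phi)+Ku_\phi$. The same equation gives $\|u_\phi\|_p\lesssim1+\|u_\phi\|_s$, and interpolation then gives $\|u_\phi\|_p\lesssim1+\|u_\phi\|_0$. Since $K$ is analytic in $\nu$ on $L^2$, the function $u_\phi$ is smooth in $\nu$ with values in $L^2$ and locally bounded in $H^p$. Interpolating its finite differences of arbitrary order proves smoothness in $H^s$. □

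**LEMMA 2.4.** *There is a discrete set $\mathcal N$ with the following property. For every admissible $\nu\notin\mathcal N$, both $\mathcal B(u_*,u_*)$ and $\mathcal B(u_{\Phi'},u_{\Phi'})$ are positive for all small $\beta$, and for all $\beta$ outside a discrete set.*

PROOF: Let $f$ be analytic and nonconstant. The function $\nu\mapsto c_+^\alpha X_+(f)$ is meromorphic in $\operatorname{Re}\nu>0$. For $\nu<\lambda$ it is the two-sided Laplace transform of a nonzero function, so its zeros are discrete. Let $\mathcal N$ consist of the zeros for $f=\Phi'$ and $f=\Phi''$.

By (2.2), $X_+$ is a continuous functional on $H^s/\mathbb R$, and it does not depend on $\beta$. By Lemma 2.2, $X_+(u_*)$ and $X_+(u_{\Phi'})$ are analytic in $\beta$. As $\beta\to0$ they tend to $-X_+(\Phi'')$ and $X_+(\Phi')$, which are nonzero. □

## 3 The Modified Andersen Process

### 3.1 Reduction to a Time Change

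Put $\epsilon=h^2$, and define $\kappa=\nu+O(h)$ by $e^{-\kappa h}=1-\nu h$. Fix a large integer $J>\alpha+2$.

By the Baker–Campbell–Hausdorff formula [11, Chapters III and IX], $\mathcal T$ agrees through order $h^{2J}$ with the time-$h$ flow of a Hamiltonian $H+\sum_{j=1}^J\epsilon^jH_j$, where

$$H_1=\tfrac1{12}\Phi''v^2-\tfrac1{24}\Phi'^2 .$$

Each $H_j$ is a linear combination of iterated Poisson brackets of $2j+1$ entries $v^2/2$ and $\Phi$. It is therefore an even polynomial in $v$ of degree at most $2j$, and it vanishes together with its gradient at every equilibrium.

Multiply each $H_j(q,v)-H_j(q,0)$ by a compactly supported function of $\epsilon v^2$ that equals one near zero. The resulting Hamiltonian has the form

$$\tilde H=\tilde\Phi(q)+\tfrac12v^2\big(1+\epsilon\,\vartheta(q,\epsilon v^2,\epsilon)\big),$$

with $\vartheta$ smooth and compactly supported in its second argument. All $x$-derivatives of positive order of its vector field are uniformly bounded. By Taylor's theorem, its time-$h$ map $\tilde{\mathcal T}$ satisfies

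$$|\mathcal Tx-\tilde{\mathcal T}x|\le C_Jh^{2J}(1+|v|)^{C_J}. \tag{3.1}$$

The difference $\tilde\Phi-\Phi$ is $\epsilon\Phi'^2$ times a smooth function. Also, $\Phi(q+\Phi'z)=\Phi+\Phi'^2(z+O(z^2))$ with a smooth remainder. The implicit function theorem therefore gives a diffeomorphism $\chi$, smooth in $\epsilon$, such that

$$\Phi\circ\chi=\tilde\Phi,\qquad\chi(q)=q-\tfrac{\epsilon}{24}\Phi'(q)+O(\epsilon^2).$$

Hence $\tilde H=H\circ\Psi$, where $\Psi(q,v)=(\chi(q),v\sqrt{1+\epsilon\vartheta})$.

The *modified process* is the Andersen process with $\tilde{\mathcal T}$ in place of $\mathcal T$. We describe it in the coordinates given by $\Psi$, in which the orbits do not depend on $\epsilon$.

Its vector field is $b^{-1}L$, where $b=\det D\Psi^{-1}$, and $b-1=O(\epsilon)$ uniformly with all $x$-derivatives. Collisions draw the velocity from the density $\rho bg$, where $\rho\circ\Psi=\chi'\exp(\beta\epsilon v^2\vartheta/2)$. Thus

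$$\rho=1+\epsilon\rho_1+\cdots,\qquad\rho_1=\tfrac{\beta}{12}\Phi''v^2-\tfrac1{24}\Phi''. \tag{3.2}$$

Both $b$ and $\rho$ are bounded and even in $v$. Their derivatives in $(x,\epsilon)$ grow at most polynomially in $v$.

Let $(\cdot,\cdot)$ be the inner product of $L^2(b\mu)$, and let $U_t=e^{it\Omega}$ be the unitary group of the modified flow. For functions $n$ and $u$ of $q$, the correlation $(\rho n,U_tu)$ is even in $t$, by time reversal.

**LEMMA 3.1.** *Suppose that $m=m_h(q)$ is bounded in $L^2$, that $\mu(m)=1$, and that*

$$h\sum_{k\ge1}e^{-\kappa kh}\,(\rho m,\,u-U_{kh}u)=0\qquad\text{for all }u=u(q). \tag{3.3}$$

*If $J$ is large enough, then $\mu^h(\phi)=\langle m,\phi\circ\chi^{-1}\rangle+O(h^{6+2\alpha})$ for every smooth $\phi(q)$.*

PROOF: Push the measure $\rho m\,b\mu$ forward by the flow for time $kh$. Average over $k\ge0$ with the weights $\nu h(1-\nu h)^k$. By (3.3), the result is an invariant signed measure of the modified process. It has mass one and the same position marginal as $m\mu$. Its absolute moments are bounded, because the flow conserves energy.

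Let $\hat\mu$ be this measure in the original coordinates, and let $\tilde Q$ be the modified transition operator. Then

$$\hat\mu(Q^n\phi)-\hat\mu(\phi)=\sum_{j<n}\hat\mu\big((Q-\tilde Q)Q^j\phi\big).$$

The Lipschitz constant of $Q^j\phi$ is $O(e^{Cjh})$, with $C$ independent of $J$. By (1.1) and (3.1),

$$|\mu^h(\phi)-\hat\mu(\phi)|\lesssim e^{-cnh}+nh^{2J}e^{Cnh}.$$

Take $n=\lceil(6+2\alpha)|\log h|/(ch)\rceil$, and then take $J$ large. □

### 3.2 Collisions in Continuous Time

Replacing the sum in (3.3) by an integral defines an operator $A$ on functions of $q$:

$$\langle n,Au\rangle=\int_0^\infty e^{-\kappa t}(\rho n,\,u-U_tu)\,dt .$$

For now $\epsilon$ and $\kappa$ are independent parameters. In the lemmas and proofs that follow, $K$, $u_\phi$ and the cusps are computed at the frequency $\kappa$. At $\epsilon=0$ we have $A=(1-K)/\kappa$.

**LEMMA 3.2.** *For $|p|\le\sigma$, the operator $A$ on $H^p$ depends smoothly on $(\epsilon,\kappa)$ near $(0,\nu)$, $\epsilon\ge0$. The equations*

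$$A^*\tilde m=0,\quad\mu(\tilde m)=1,\qquad A\tilde u=\phi\circ\chi^{-1}-\tilde a,\quad\mu(\tilde u)=0$$

*have solutions of the form*

$$\tilde m=1+\epsilon n_1+\epsilon^2n_2,\qquad\tilde u=\kappa u_\phi+\epsilon u_1 .$$

*Here $\tilde a\in\mathbb R$ and $n_2,u_1\in H^\sigma$ are smooth in $(\epsilon,\kappa)$, and*

$$n_1=\tfrac1{12}\big(u_*-\beta\Phi'^2-\beta\kappa^2\Phi\big)+\tfrac1{24}\Phi''+\text{const}. \tag{3.4}$$

PROOF: Choose $\Lambda_0>\max(\lambda,\lambda')$ with $\sigma\Lambda_0<\nu$. We claim that the derivative of the flow of $L$ is $O(e^{\Lambda_0|t|})$, uniformly in $x$.

On a compact invariant set, the uniform growth rate is the supremum of the top Lyapunov exponents of the ergodic measures [17]. Here those measures live on equilibria and periodic orbits, so their exponents are $0$, $\lambda$ or $\lambda'$. At high energy, the derivative at a fixed time $t$ approaches that of free motion, because $\Phi''$ has mean zero. Its norm is then at most $2+t$. Taking $t$ large and iterating proves the claim.

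By the chain rule, interpolation and duality, the flow acts on $H^p(\mathbb T\times\mathbb R)$ with exponential growth rate at most $|p|\Lambda_0$. So $(\kappa-L)^{-1}$ is bounded on $e^{\beta H/2}H^p(\mathbb T\times\mathbb R)$ for $|p|\le\sigma$. Now

$$Au=\kappa^{-1}u-\Pi\big[\rho b\,(\kappa b-L)^{-1}b\,u\big],$$

and $\kappa b-L$ is a small bounded perturbation of $\kappa-L$. Derivatives in $\epsilon$ produce only multipliers of polynomial growth. Powers of $H$ commute with the resolvent, so the Gaussian weight absorbs this growth. This proves smoothness. Solvability follows from Theorem 2.3 by perturbation.

To compute $n_1$, let $\mathcal R=\kappa^2(\kappa^2-L^2)^{-1}$. Since $(1,u-U_tu)=0$, the term of order $\epsilon$ in $A^*\tilde m=0$ is

$$\Pi(1-\mathcal R)(\rho_1+n_1)=0 .$$

We have the identities

$$\Phi''v^2=L^2\Phi+\Phi'^2,\qquad(1-\mathcal R)L^2\Phi=L^2\Phi+\kappa^2(1-\mathcal R)\Phi,\qquad\beta\,\Pi L^2\Phi=-\phi_* .$$

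Together with (3.2), they give

$$(1-K)\Big(n_1-\tfrac1{24}\Phi''+\tfrac\beta{12}\Phi'^2+\tfrac{\beta\kappa^2}{12}\Phi\Big)=\tfrac1{12}\phi_* ,$$

which is (3.4). □

## 4 The Error Caused by the Time Grid

### 4.1 Separation of the Resonant Part

Set

$$P(\omega)=\frac{\kappa}{\kappa^2+\omega^2},\qquad\omega_j=\frac{2\pi j}h,\qquad\Sigma(\omega)=\sum_{j\ne0}P(\omega-\omega_j).$$

Poisson summation gives

$$h\sum_{k\ge1}e^{-\kappa kh}(1-\cos kh\omega)=\big(P(0)-P(\omega)\big)-\big(\Sigma(\omega)-\Sigma(0)\big).$$

The first term on the right is the corresponding integral. The function $h^{-2}\Sigma$ is even in $h\omega$ and smooth in $(h\omega,h)$ near the origin. We can therefore choose coefficients $G_l$, smooth in $h$, that match its Taylor expansion through degree $2J$:

$$\Sigma(\omega)-\Sigma(0)=h^2\sum_{l=1}^JG_l\,(1-\cos lh\omega)+M(\omega).$$

This is a version of Gregory's end correction to the trapezoidal rule. Since $\Sigma\gtrsim h^2$ everywhere,

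$$|M(\omega)|\lesssim\min(1,|h\omega|^{2J})\,\Sigma(\omega). \tag{4.1}$$

Define operators $B$ and $R$ by

$$\langle n,Bu\rangle=\sum_lG_l\,(\rho n,\,u-U_{lh}u),\qquad\langle n,Ru\rangle=(\rho n,M(\Omega)u).$$

Because correlations are even in time, (3.3) is equivalent to

$$(A-h^2B-R)^*m=0. \tag{4.2}$$

All three operators annihilate constants.

**LEMMA 4.1.** *The families $B$ and $B^*$ are tame on every bounded interval. The function $h^{-2}B^*1$ is smooth in $(h,q)$.*

PROOF: Up to conjugation by $\chi$, the operator $B$ is a combination of the identity and the operators $u\mapsto\int u(\tilde q_{lh}(q,v))\,g\,dv$, where $\tilde q_t$ is the position under the flow of $\tilde H$. For each $v$, the map $q\mapsto\tilde q_{lh}$ is a diffeomorphism, uniformly smooth together with its inverse. Its $h$-derivatives grow at most polynomially in $v$.

Thus $\partial_h^jB$ is bounded from $H^p$ to $H^{p-j}$ for all $p$ and $j$. Interpolation and duality give tameness. The last assertion follows from $(\rho,u-U_tu)=(\rho-1,u-U_tu)$ and (3.2). □

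We measure $R$ with the seminorm

$$[F]=\big(F,|M|(\Omega)F\big)^{1/2},$$

which vanishes on constants.

**LEMMA 4.2.** *Let $\psi(q,v)$ and its derivatives grow at most polynomially, uniformly in $h$. For $f=f(q)$ and $0\le p\le J$,*

$$[\psi f]^2\lesssim h^{1+2p}|\log h|\,\|f\|_p^2 .$$

*Consequently, $\|Ru\|_0^2\lesssim h|\log h|\,[u]^2$ and $\|R^*n\|_0^2\lesssim h|\log h|\,[\rho n]^2$.*

PROOF: The variational equations for $\tilde H$ show that, for a fixed small $t_0$ and $|t|\le t_0$,

$$|\partial_vq_t|\asymp|t|,\qquad|\partial_v^2q_t|\lesssim|t| .$$

These bounds persist under $\Psi$, which preserves vertical lines.

Let $C(t)=(\psi f,U_t(\psi f))$. In $C'(t)$, write $f'(q_t)=\partial_v[f(q_t)]/\partial_vq_t$ and integrate by parts in $v$. No derivative falls on $f(q)$. The Cauchy–Schwarz inequality and conservation of energy give

$$|C(t)|+|t\,C'(t)|\lesssim\|f\|_0^2\qquad(0<|t|\le t_0).$$

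The function $k(t)=(t_0-|t|)_+^2$ has Fourier transform $4(\omega t_0-\sin\omega t_0)/\omega^3$, which is bounded below by a positive multiple of $P(\omega)$. Hence, by Poisson summation,

$$(\psi f,\Sigma(\Omega)\psi f)\lesssim h\sum_{l\in\mathbb Z}k(lh)C(lh)-\int kC\,dt\lesssim h|\log h|\,\|f\|_0^2 .$$

For an integer $p\le J$, (4.1) gives $|M|\lesssim|h\omega|^{2p}\Sigma$. Also, $\Omega^p(\psi f)$ is a sum of terms $\psi_jf^{(j)}$ with $j\le p$. This proves the estimate for integer $p$, and interpolation gives the rest. The bounds on $R$ follow from the case $p=0$ and the Cauchy–Schwarz inequality. □

### 4.2 The Contribution of Two Cusps

**LEMMA 4.3.** *Let $S_1,S_2$ be cusps with bounded coefficients. Then $[\rho S_1]+[S_2]\lesssim h^{1+\gamma}$, and*

$$(\rho S_1,M(\Omega)S_2)=\frac{\zeta(2+2\gamma)}{Z}\Big(\frac h{2\pi}\Big)^{2+2\gamma}\int|v|^{1+2\gamma}g\,dv\ \sum_\ell\operatorname{Re}\,\overline{d_\ell(S_1)}\,d_\ell(S_2)+o(h^{2+2\gamma}).$$

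PROOF: Decompose $b\mu$ into periodic orbits. In terms of the energy and the modified time, it equals $Z^{-1}(\beta/2\pi)^{1/2}e^{-\beta E}dE\,dt$. On an orbit of period $T$, let $F_1(t)$ and $F_2(t)$ be the values of $\rho S_1$ and $S_2$. Put $\widehat F(\omega)=\int_0^TFe^{-i\omega t}dt$. The orbit contributes

$$\frac1T\sum_{\omega\in(2\pi/T)\mathbb Z}M(\omega)\,\overline{\widehat F_1(\omega)}\,\widehat F_2(\omega). \tag{4.3}$$

*A uniform bound.* In one period the orbit visits the support of a cusp at most four times. During a visit, $v$ is a smooth coordinate on the orbit, and $F_1,F_2$ are combinations of $(E-v^2/2)_\pm^\gamma$ with smooth coefficients.

Let $d$ be the distance from $v$ to $\{\pm\sqrt{2E_+}\}$. Derivatives of order less than $\gamma$ are continuous. Those of order $j>\gamma$ are $O((1+|E|)^Cd^{\gamma-j})$. Integrate by parts $\lceil\gamma\rceil$ times, and once more on the set $d>1/|\omega|$. This gives

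$$|\widehat F_{1,2}(\omega)|\lesssim(1+|E|)^C(1+|\omega|)^{-1-\gamma}.$$

By (4.1), the sum (4.3) with absolute values is $O((1+|E|)^Ch^{2+2\gamma})$. This proves the first assertion and permits dominated convergence in $E$.

*A fixed noncritical energy.* If $E<0$, the orbit misses $q_\pm$. Then $F_1$ and $F_2$ are smooth, and (4.3) is $o(h^{2+2\gamma})$.

If $E>0$, the orbit crosses the points $q_\pm$ at times $t_k$, with velocities $v_k+O(\epsilon)$, where $|v_k|=\sqrt{2E}$. As $|\omega|\to\infty$ and $h\to0$,

$$\widehat F_n(\omega)=|\omega|^{-1-\gamma}\Big(\sum_k|v_k|^\gamma d_{n,k}\,e^{-i\omega t_k}+o(1)\Big),\qquad n=1,2 .$$

For a crossing of $q_\ell$, the coefficient $d_{n,k}$ is $d_\ell(S_n)$ if $\omega v_k>0$, and its conjugate otherwise.

The frequencies $|\omega|\le\pi/h$ contribute $O(h^{3+2\gamma})$ to (4.3). For $j\ne0$ and $|\omega-\omega_j|\le\pi/h$, we have $M(\omega)=P(\omega-\omega_j)+O(h^2)$. In this range we drop the $O(h^2)$ term and replace $|\omega|^{-2-2\gamma}$ by $|\omega_j|^{-2-2\gamma}$, and we then extend the sum to all frequencies. The cost is $O(h|\log h|\,|\omega_j|^{-2-2\gamma})$. Poisson summation now shows that (4.3) equals

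$$\frac12\sum_{j\ne0}|\omega_j|^{-2-2\gamma}\sum_{k,k'}|v_k|^{2\gamma}\,\overline{d_{1,k}}\,d_{2,k'}\sum_{\tau\in t_k-t_{k'}+T\mathbb Z}e^{-\kappa|\tau|+i\omega_j\tau}+o(h^{2+2\gamma}). \tag{4.4}$$

*Integration over the energy.* Each nonzero $|\tau|$ is a flight time between two crossings. Since $\omega_j\epsilon\to0$ for fixed $j$, we may replace it by the flight time of the exact dynamics. That time is analytic in $E$ on each of the intervals $(0,\max\Phi)$ and $(\max\Phi,\infty)$.

It is also nonconstant. On the first interval the flight passes over the lower barrier or turns on a slope of the higher one, so its duration diverges at an endpoint. On the second interval its duration tends to zero as $E\to\infty$. By the Riemann–Lebesgue lemma, the terms with $\tau\ne0$ contribute $o(h^{2+2\gamma})$ after integration.

In the terms with $\tau=0$ we have $k=k'$, and the indices $\pm j$ combine into a real part. The crossings of $q_\ell$ carry the measure $Z^{-1}|v|g(v)\,dv$, because $\Phi(q_\ell)=0$. Integrating these terms of (4.4) gives the stated formula. □

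## 5 Error Analysis for the Velocity Verlet Andersen Process

We can now prove the main result. In its statement all quantities are computed at the frequency $\nu$.

**THEOREM 5.1.** *Let $\Phi$ be as in Section 1.2, let $\beta>0$, and let $\nu$ be admissible. For every $\phi\in C^\infty(\mathbb T)$ there are numbers $a_j$ such that, as $h\to0$,*

$$\mu^h(\phi)=\mu(\phi)+\sum_{2\le j<5+2\alpha}a_jh^j+\frac{\nu}{12}\,\Theta\,\mathcal B(u_*,u_\phi)\,h^{5+2\alpha}+o(h^{5+2\alpha}).$$

*The leading coefficient is*

$$a_2=\tfrac1{12}\operatorname{Cov}_\mu\big(\phi,\ u_*-\tfrac\beta2\Phi'^2-\beta\nu^2\Phi\big). \tag{5.1}$$

*If $\nu\notin\mathcal N$, then for all $\beta$ outside a discrete set, including all small $\beta$, the coefficient of $h^{5+2\alpha}$ is positive for $\phi=\phi_*$. It is then nonzero for all $\phi$ outside a hyperplane.*

PROOF: We solve (4.2) in two steps. Operators are inverted modulo constants, and their adjoints are inverted on functions of mean zero.

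*Step 1: the term $h^2B$.* Let $A^\flat=A-h^2B$. By Theorem 2.3 and Lemmas 3.2, 4.1 and 1.6, its inverse and that of its adjoint are tame on $[-\sigma,\sigma]$. Define $m^\flat,u^\flat,a^\flat$ by the equations of Lemma 3.2, with $A^\flat$ in place of $A$.

We have $B^*\tilde m=h^2n$, where

$$n=h^{-2}B^*1+B^*n_1+h^2B^*n_2 .$$

Hence $m^\flat=\tilde m+h^4(A^{\flat*})^{-1}n$. In $H^\sigma$ we therefore have

$$m^\flat=1+h^2n_1+O(h^4),\qquad u^\flat=\kappa u_\phi+O(h^2). \tag{5.2}$$

Moreover $a^\flat-\tilde a=\langle m^\flat,A\tilde u\rangle=h^2\langle m^\flat,B\tilde u\rangle$, so that

$$a^\flat=\tilde a+h^4\langle n,\tilde u\rangle+h^6\big\langle(A^{\flat*})^{-1}n,\,B\tilde u\big\rangle .$$

The term $\tilde a$ is smooth in $h$. By Theorem 2.3, $n_1$ and $u_\phi$ are smooth in $h$ with values in $H^s$. So $\langle h^{-2}B^*1+B^*n_1,\kappa u_\phi\rangle$ is of class $C^{2s}$. By tameness, every remaining term is $h^6$ times a function of class $C^{2\sigma}$. Thus

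$$a^\flat=(\text{a polynomial in }h)+O(h^{4+2s}+h^{6+2\sigma}). \tag{5.3}$$

Both exponents exceed $5+2\alpha$.

*Step 2: the term $R$.* By Lemma 4.2, the norm of $R$ on $L^2$ is $O(h|\log h|)$. Therefore

$$m=m^\flat+\big((A^\flat-R)^*\big)^{-1}R^*m^\flat$$

solves (4.2), has mean one and is bounded in $L^2$. Using Lemma 4.2 again,

$$\langle m,\phi\circ\chi^{-1}\rangle-a^\flat=\langle m,Ru^\flat\rangle=(\rho m^\flat,M(\Omega)u^\flat)+O\big(h|\log h|\,[\rho m^\flat]\,[u^\flat]\big). \tag{5.4}$$

Now apply Lemma 4.2 three times:

- with $p=\sigma$, to the remainders in (5.2);
- with $p=1+\alpha+\delta/2$, to $u_\phi-S_\phi$ and to $n_1-\frac1{12}S_{\phi_*}$;
- with $p=J$, $f=1$ and $\psi=(\rho-1)/h^2$.

Since $[1]=0$, we obtain

$$\big[\rho m^\flat-\tfrac1{12}h^2\rho S_{\phi_*}\big]=o(h^{7/2+\alpha}),\qquad[u^\flat-\kappa S_\phi]=o(h^{3/2+\alpha}).$$

By Lemma 4.3, the right side of (5.4) is therefore

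$$\tfrac{\kappa}{12}h^2\,(\rho S_{\phi_*},M(\Omega)S_\phi)+o(h^{5+2\alpha}).$$

We evaluate this with Lemma 4.3, (2.8) and (1.2). The coefficient is continuous in $\kappa$, by (2.2) and Theorem 2.3. Also $h^{2\kappa/\lambda}\sim h^{2\alpha}$, because $\kappa=\nu+O(h)$. Together with (5.3) and Lemma 3.1, this proves the expansion.

Finally, $\mu^h(\phi)=\tilde a+O(h^4)$ and $\tilde a=\langle\tilde m,\phi\circ\chi^{-1}\rangle$. Thus $a_2=\langle n_1,\phi\rangle+\frac1{24}\mu(\Phi'\phi')$, evaluated at $\kappa=\nu$. Integration by parts gives $\mu(\Phi'\phi')=\mu(\phi_*\phi)$, and (5.1) follows from (3.4). The last assertions follow from Lemma 2.4 and linearity in $\phi$. □

By (5.1), the $h^2$ correction to the position density has the cusps of $u_*$, although the exact density is analytic.

Without admissibility we do not identify the first fractional power. We can still exclude a full power series, by analytic continuation in $\nu$.

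**COROLLARY 5.2.** *Let $\Phi$ be as in Section 1.2. For every $\beta$ outside a discrete set and almost every $\nu>0$, the average $\mu^h(\phi_*)$ has no asymptotic expansion to all orders in integer powers of $h$.*

PROOF: Fix $\nu_0<\lambda/2$ outside $\mathcal N$. Take any $\beta$ for which the fractional coefficient at $\nu_0$ is positive. Let $I\subset(0,\infty)$ be a compact interval containing $\nu_0$.

The operator $Q$ is affine in $\nu$, with slope of norm at most $2h$ on bounded functions. By (1.1), the inverse of $1-Q$ modulo constants has norm $O(1/h)$. A Neumann series therefore extends $\nu\mapsto\mu^h(\phi_*)$ analytically to a complex neighborhood of $I$. Both the neighborhood and the bound on the extension are independent of $h$.

Let $\mathsf S$ replace $h$ by $h/2$, and put

$$\Delta_n(h,\nu)=\prod_{j=0}^n(\mathsf S-2^{-j})\,\mu^h(\phi_*).$$

If a full expansion exists at $\nu$, then $\Delta_n(h,\nu)=O(h^n)$. Suppose this happens on a subset of $I$ of outer measure $2\varepsilon>0$. Then for each $n$ there is a constant $C_n$ such that $|\Delta_n|\le C_nh^n$ for all small $h$, on a closed set of measure at least $\varepsilon$.

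We use propagation of smallness [19]. If an analytic function $\Delta$ is bounded on a fixed complex neighborhood of $I$, and $I'\subset I$ has measure at least $\varepsilon$, then $\sup_I|\Delta|\le C(\sup_{I'}|\Delta|)^\tau$. Here $\tau>0$ depends only on $I$, the neighborhood and $\varepsilon$, while $C$ also depends on the bound.

Thus $\Delta_n(h,\nu_0)=O(h^{n\tau})$ for every $n$. For $n\ge5$, however, Theorem 5.1 shows that $\Delta_n(h,\nu_0)$ is asymptotic to a nonzero multiple of $h^{5+2\nu_0/\lambda}$. This is a contradiction for large $n$. □

## 6 Transport Properties: The Diffusion Constant

Replace $\mathcal T$ by the exact flow over time $h$, as in [7, Definition 1.4]. The invariant measure is then exactly $\mu$, but the time grid still affects transport.

Start from $\mu$ and lift the position to $\mathbb R$. Define $D^h$ by the requirement that the displacement after $n$ steps, divided by $\sqrt{nh}$, converge in law to a centered Gaussian of variance $2D^h$.

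**THEOREM 6.1.** *Let $\Phi$ be as in Section 1.2, let $\beta>0$, and let $\nu$ be admissible. Then $D^h$ exists for small $h$, and*

$$D^h=\sum_{0\le j<3+2\alpha}D_jh^j-\frac{\Theta}{\nu^2}\,\mathcal B(u_{\Phi'},u_{\Phi'})\,h^{3+2\alpha}+o(h^{3+2\alpha}).$$

*If $\nu\notin\mathcal N$, the coefficient of $h^{3+2\alpha}$ is negative for all $\beta$ outside a discrete set.*

PROOF: Use Sections 3 and 4 with $\epsilon=0$. Then $b=\rho=1$, and $A,B,R$ are symmetric. Their multipliers are divisible by $\omega^2$, and $Lq=v$ is periodic. So the operators, their quadratic forms and the seminorm extend to functions $Y=q+u$ with $u$ periodic. In Lemmas 4.1 and 4.2 the function $q$ behaves like a smooth periodic function.

The quadratic form of $A-h^2B-R$ is

$$\mathcal E(Y)=\frac h2\sum_{k\ge1}e^{-\kappa kh}\,\|Y-U_{kh}Y\|_{L^2(\mu)}^2 .$$

It is coercive in $u$ modulo constants, so the chain of collision positions is ergodic. The minimizer $Y$, evaluated at successive collisions, is a martingale. Its increments are stationary and have variance $2\nu\mathcal E(Y)/(1-\nu h)$. Collisions occur at rate $\nu$, so the martingale invariance principle gives

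$$D^h=\frac{\nu^2}{1-\nu h}\min_u\mathcal E(q+u).$$

Since $Kq-q=-\kappa^{-2}K\Phi'$, the minimizer for $A$ alone is

$$Y_0=q+\kappa^{-2}(\Phi'-u_{\Phi'}).$$

Completing the square shows that the minimum for $A^\flat=A-h^2B$ is

$$\langle Y_0,AY_0\rangle-h^2\langle Y_0,BY_0\rangle-h^4\big\langle BY_0,(A^\flat)^{-1}BY_0\big\rangle .$$

As in Step 1 above, this is a polynomial plus $O(h^{2+2s}+h^{4+2\sigma})$, and the error is $o(h^{3+2\alpha})$. The minimizer is $Y^\flat=Y_0+O(h^2)$ in $H^\sigma$.

Completing the square again shows that $R$ changes the minimum by

$$-\langle Y^\flat,RY^\flat\rangle+O\big(h|\log h|\,[Y^\flat]^2\big).$$

Lemma 4.2 gives $[Y^\flat+\kappa^{-2}S_{\Phi'}]=o(h^{3/2+\alpha})$. By Lemma 4.3 and (2.8), the change is

$$-\nu^{-4}\,\Theta\,\mathcal B(u_{\Phi'},u_{\Phi'})\,h^{3+2\alpha}+o(h^{3+2\alpha}).$$

Multiplying by $\nu^2/(1-\nu h)$ proves the expansion. Lemma 2.4 gives the sign. □

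## 7 Concluding Remarks

Whenever the coefficient in Theorem 5.1 is nonzero, Romberg extrapolation stalls at order $5+2\nu/\lambda$, however many integer powers are removed. The loss is caused by the collision clock. Indeed, by Lemma 3.2, the modified flow with exponential waiting times gives averages that are smooth in $h^2$.

The results also give examples in every dimension and for every number $N$ of particles. Suppose the potential is a double well in one coordinate plus a smooth function of the others. That coordinate then follows the process studied here, with frequency $\nu/N$. We have not treated nonseparable potentials or the forward Euler scheme, and we have not found the first fractional term at nonadmissible frequencies.

Finally, we compare with earlier work. Weak error expansions for diffusions go back to Talay and Tubaro [18]. Invariant measures are expanded to all orders in [6, 12], and the leading corrections for Langevin splitting schemes are given in [13]. These arguments rely on smooth solutions of the Poisson equation, and Theorem 2.3 and Lemma 2.4 show how that property fails here.

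For processes with velocity jumps, Bertazzi, Dobson and Monmarché [4] assume an expansion of the invariant density and study its leading term. Gouraud, Journel and Monmarché [10] prove a second-order expansion when Langevin noise is also present. The one-particle Andersen process is randomized Hamiltonian Monte Carlo [5]. For other integrators of that process, Sharma [16] represents the bias with an $O(h^3)$ remainder at sufficiently large collision rates.

Two ingredients have classical analogues. Singularities whose exponents are ratios of jump rates to contraction rates occur in the invariant densities of randomly switched flows [2, 3]. Zeta values in the quadrature error of a function with a branch point go back to Navot [15]. In the present problem the potential, the observable $\phi_*$ and the exact invariant density are all analytic, and the branch point is produced by the dynamics near the separatrix.
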